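# A cube-root approximation threshold for moment-robust relief prepositioning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Humanitarian relief network design; Distributionally robust optimization; Approximation algorithms; Hardness of approximation

## Abstract

Relief supplies must be placed before a disaster, when little is known about demand beyond its mean and covariance. Zhang and Chen (2023) model this decision as a two-stage distributionally robust location-inventory problem and solve a semidefinite approximation, without a bound on the loss. We determine what polynomial-time methods can guarantee on arbitrary networks with $m$ warehouses and $n$ areas. We assume that the covariance matrix is completely positive, that every area passes a Scarf-type test for being worth stocking, and that holding costs are within a constant factor of each other. A greedy algorithm then finds a plan within a factor $O((m\log m)^{1/3}+\log n)$ of optimal. Unless P = NP, three matching limits hold, even without setup costs. The exponent $1/3$ cannot be improved. The best exponent for estimating the optimal cost is $1/2$. Plans from the semidefinite approximation lose a factor $m^{1/2-\epsilon}$ on some instances. If either of the first two assumptions is dropped, even a factor $2^n$ is NP-hard with one warehouse.

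## 1. Introduction

Earthquakes, floods and epidemics strike many communities at once. Relief agencies prepare by opening warehouses and stocking them in advance. Once needs are revealed, each warehouse ships to the areas it can reach. Sharing stock is the main source of savings, and its value depends on how the demands move together.

Disasters are too rare for a joint distribution to be estimated reliably. Zhang and Chen (2023) therefore minimize the worst-case expected cost over all nonnegative demand distributions with a given mean and covariance. They show that evaluating a plan is NP-hard, give an exact copositive reformulation, and solve a semidefinite approximation of it, starting from Scarf's newsvendor rule.

Their work leaves a basic question open: how close to optimal can an efficiently computed plan be? NP-hardness of exact evaluation is compatible with almost any answer. It also does not say whether conic approximations make the best use of the covariance matrix.

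We answer both questions under three conditions, stated formally in Section 3.1:

1. The covariance matrix is completely positive, as when demands load nonnegatively on common factors.
2. No area is so volatile that Scarf's rule would leave it unstocked.
3. Unit holding costs differ by at most a constant factor.

The network and the setup costs are arbitrary. With $m$ candidate warehouses and $n$ areas, our contributions are the following.

1. We give a greedy algorithm with ratio $O((m\log m)^{1/3}+\log n)$ against the fully adaptive optimum (Theorem 1). It reads only the row sums of the covariance matrix.
2. We prove that the dependence on $m$ is optimal up to logarithmic factors unless P = NP (Theorem 2(a)).
3. We show that, unless P = NP, the best exponent for estimating the optimal cost is $1/2$ (Proposition 1 and Theorem 2(b)). Finding a good plan is thus easier than learning what it should cost.
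4. We show that, unless P = NP, every efficient method that always stays within twice the decentralized Scarf bound loses a factor $m^{1/2-\epsilon}$ somewhere. This includes the semidefinite approximation (Corollary 1).
5. We show that neither of the first two conditions can simply be dropped (Proposition 3). We also allow transportation costs, at a further factor logarithmic in the penalty-to-holding ratio (Proposition 4).

Section 2 discusses earlier work. Section 3 presents the model and the algorithm, and Section 4 the lower bounds. Section 5 gives extensions and Section 6 concludes. Proofs appear in the Appendix.

**Notations.** Vectors and matrices are bold, and tildes mark random objects. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x(S)=\sum_{j\in S}x_j$. The indicator vector of $S$ is $\boldsymbol 1_S$, and $\boldsymbol e_j$ is a unit vector. A matrix is *completely positive* if it is a finite sum of matrices $\boldsymbol v\boldsymbol v^\top$ with $\boldsymbol v\ge\boldsymbol 0$.

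## 2. Literature review

### 2.1. Relief and inventory networks with moment information

Scarf (1958) solved the single-location problem with known mean and variance; see also Gallego and Moon (1993). Eppen (1979) showed that centralizing $m$ identical independent normal demands saves a factor $\sqrt m$. Proposition 1 is a robust version of that comparison.

For networks, the emphasis has been on formulations. Natarajan et al. (2011) introduced the completely positive representation used by Yan et al. (2018) for flexibility design and by Zhang and Chen (2023) for prepositioning. Govindarajan et al. (2021) solved the two-location newsvendor and gave a semidefinite bound for nested fulfilment costs.

The closest guarantee is due to Foussoul and Goyal (2024). They obtain a polylogarithmic ratio for metric fulfilment costs, uncorrelated demands and bounded coefficients of variation, without setup costs. Our Lemma 2 plays the role of their tail construction for diagonal covariance. We know of no earlier guarantee for arbitrary service networks and general completely positive covariance.

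### 2.2. Complexity and approximation in two-stage robust optimization

Exact moment problems are NP-hard in several forms (Bertsimas & Popescu, 2005; Bertsimas et al., 2010). These results do not identify an approximation threshold. Bertsimas and Goyal (2012) proved square-root gaps for affine policies under uncertainty sets, whereas our lower bounds apply to all efficient algorithms. Cristi et al. (2026) use distributions with equal moments to prove limits against a planner who knows the distribution. Our benchmark is the robust optimum itself, so our obstacle is computational. Feige and Jozeph (2015) study problems where estimation is easier than approximation, which is the reverse of the separation found here.

We borrow several tools. The greedy charging argument goes back to Chvátal (1979), and Jia et al. (2005) used one greedy cover to serve an unknown subset. Lines over finite fields are a classical source of pairwise independence (Joffe, 1974). Zero entries of a completely positive matrix enforce complementarity, as in Burer (2009).

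## 3. Approximating the relief network design problem

### 3.1. The model

Warehouse $i\in[m]$ can serve the areas $\Gamma(i)\subseteq[n]$. Let $N(S)$ be the set of warehouses that reach some area of $S$. A *plan* consists of opening decisions $\boldsymbol z\in\{0,1\}^m$ and stocks $\boldsymbol y\ge\boldsymbol 0$, with $y_i=0$ whenever $z_i=0$. Setup costs are $f_i\ge0$, holding costs are $h_i>0$, and each unmet unit costs $1$. The risk weight of Zhang and Chen (2023) is absorbed into $\boldsymbol f$ and $\boldsymbol h$.

Stock is allocated optimally after demand $\boldsymbol d$ is seen. By the max-flow min-cut theorem, the unmet demand is

$$g(\boldsymbol y,\boldsymbol d)=\max_{S\subseteq[n]}\{d(S)-y(N(S))\}.\tag{1}$$

Let $\mathcal F$ be the set of distributions on $\mathbb R^n_+$ with mean $\boldsymbol\mu>\boldsymbol 0$ and covariance $\boldsymbol C$. Put

$$V_{\mathbb P}(\boldsymbol y,\boldsymbol z)=\boldsymbol f^\top\boldsymbol z+\boldsymbol h^\top\boldsymbol y+\mathbb E_{\mathbb P}[g(\boldsymbol y,\tilde{\boldsymbol d})],\qquad \mathrm{OPT}=\min_{\boldsymbol y,\boldsymbol z}\ \sup_{\mathbb P\in\mathcal F}V_{\mathbb P}(\boldsymbol y,\boldsymbol z).\tag{2}$$

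The *cost* of a plan is the supremum in (2). Write

$$h=\min_i h_i,\qquad \eta=\max_i h_i/h,\qquad M=\mu([n]),\qquad \sigma^2=\boldsymbol 1^\top\boldsymbol C\boldsymbol 1 .$$

We take $h\le1$, since otherwise the empty plan is optimal.

**Assumption 1** (*Positive dependence*). $\boldsymbol C$ is completely positive.

**Assumption 2** (*Areas are worth stocking*). $hC_{jj}\le\mu_j^2$ for all $j$.

Assumption 1 covers nonnegative factor models and equal nonnegative correlations. Assumption 2 is slightly weaker than Scarf's condition $hC_{jj}\le(1-h)\mu_j^2$ for a positive order. The third condition is that $\eta$ be bounded, and we keep $\eta$ explicit. The nominal parameters of the base experiment and case study of Zhang and Chen (2023) satisfy both assumptions with $\eta\le2$.

### 3.2. Centralized and decentralized bounds

All our distributions come from one device.

**Lemma 1** (*Single shock*). *Take vectors $\boldsymbol v_k$ with weights $\lambda_k\ge0$, $\sum_k\lambda_k\le1$, and let $\bar{\boldsymbol v}=\sum_k\lambda_k\boldsymbol v_k$. Let $\tilde{\boldsymbol v}$ equal $\boldsymbol v_k$ with probability $\lambda_k$ and $\boldsymbol 0$ otherwise. Let $\tilde\zeta$ be independent and uniform on $\{0,2\}$. Then $\tilde{\boldsymbol v}-\tilde\zeta\bar{\boldsymbol v}$ has mean $\boldsymbol 0$ and covariance $\sum_k\lambda_k\boldsymbol v_k\boldsymbol v_k^\top$.*

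**Lemma 2** (*Centralized bound*). *Under Assumptions 1 and 2, $\mathcal F$ is nonempty and $\mathrm{OPT}\ge\max\{hM,\ \sigma\sqrt h/2\}$.*

For an upper bound, consider the set cover instance with sets $\Gamma(i)$ of cost $f_i$ and singletons $\{j\}$ of cost $\mu_j$. The greedy algorithm is a $(1+\ln n)$-approximation for weighted set cover (Chvátal, 1979). It yields warehouses $J$ and a partition of $[n]$ into sets $A_i\subseteq\Gamma(i)$, $i\in J$, and an unserved set $A_0$. Every plan pays the mean demand of the areas it cannot reach. Hence

$$\Phi:=f(J)+\mu(A_0)\le(1+\ln n)\,V_{\mathbb P}(\boldsymbol y,\boldsymbol z)\tag{3}$$

for every plan and every $\mathbb P\in\mathcal F$.

**Proposition 1** (*Decentralized Scarf bound*). *Under Assumptions 1 and 2, stocking $\mu(A_i)+\sigma/(2\sqrt{hm})$ at each $i\in J$ costs at most*

$$V^{S}:=\Phi+\eta\big(hM+\sigma\sqrt{hm}\big),$$

*and $\mathrm{OPT}\le V^S\le(3\eta\sqrt m+1+\ln n)\,\mathrm{OPT}$.*

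### 3.3. A three-layer algorithm

We first divide the centralized cost among the areas according to their covariance with total demand. Choose a rational $\gamma$ between $\sqrt h/\sigma$ and $\tfrac32\sqrt h/\sigma$, or $\gamma=0$ if $\sigma=0$. Define

$$w_j=h\mu_j+\gamma(\boldsymbol C\boldsymbol 1)_j,\qquad \Lambda=w([n])\le hM+\tfrac32\sigma\sqrt h .\tag{4}$$

Let $\rho$ be the least integer with $\rho^3\ge m\lceil\log_2(4m)\rceil$. Then $\rho\ge2$ and $\rho^3\ge m(1+\ln m)$. Put $\theta=\rho\Lambda/m$.

> **Algorithm 1** Three-Layer Prepositioning
>
> Start from $\boldsymbol y=\boldsymbol 0$.
>
> 1. *Cover layer.* Add $\mu(A_i)+\theta/h$ to $y_i$ for each $i\in J$.
> 2. *Even layer.* Add $\theta/h$ to $y_i$ for each $i$ with $f_i\le\theta$.
> 3. *Pooled layer.* Set $R=[n]$. The price of warehouse $i$ is $(f_i+\theta)/w(\Gamma(i)\cap R)$, read as $\infty$ if the denominator is zero. While the lowest price is at most $\rho$:
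>    - take a warehouse $i$ of lowest price and set $S_i=\Gamma(i)\cap R$;
>    - add $(1+\rho)w(S_i)/h$ to $y_i$ and remove $S_i$ from $R$.
> 4. Open the warehouses with $y_i>0$.

**Theorem 1** (*Cube-root guarantee*). *Algorithm 1 runs in polynomial time. If $\boldsymbol C$ is entrywise nonnegative, its plan $(\boldsymbol y,\boldsymbol z)$ satisfies*

$$V_{\mathbb P}(\boldsymbol y,\boldsymbol z)\le6\eta\rho\Lambda+(\rho/2+1+\ln n)\,V_{\mathbb P}(\boldsymbol y^*,\boldsymbol z^*)\tag{5}$$

*for every $\mathbb P\in\mathcal F$ and every plan $(\boldsymbol y^*,\boldsymbol z^*)$. Under Assumptions 1 and 2, its cost is at most*

$$(25\eta\rho+1+\ln n)\,\mathrm{OPT}.$$

To see where the exponent comes from, consider a competitor with budget about $\Lambda$. It can outspend the even layer at only about $m/\rho$ warehouses. The even layer imitates it everywhere else. The pooled layer serves the areas of those few warehouses with shortage about $m\Lambda/\rho^2$, without knowing which they are. Balancing this against the outlay $\rho\Lambda$ gives $\rho\approx m^{1/3}$.

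The term $1+\ln n$ comes only from (3). It can be replaced by $1$ when the cover is computed exactly, which is easy if $m$ is fixed or $\boldsymbol f=\boldsymbol 0$.

## 4. Limits of efficient network design

### 4.1. Two disasters with the same moments

Let $r\ge2$, let $s\ge2$ be a power of two, and put $q=s^r$. The areas are the points of $X=\mathbb F_q^r$. For each coordinate $i\in[r]$ and value $a\in\mathbb F_q$, one warehouse serves $\{x:x_i=a\}$. Thus $m=rq$.

The random *box* $\tilde Q$ is a product of $r$ independent uniform $s$-subsets of $\mathbb F_q$. The random *line* $\tilde\ell$ is the affine line through two uniformly chosen distinct points of $\tilde Q$. Each has $q$ points.

**Lemma 3** (*Lines and boxes*). *The vectors $\boldsymbol 1_{\tilde Q}$ and $\boldsymbol 1_{\tilde\ell}$ have the same first and second moments. The points of any line can be assigned to distinct warehouses. Each warehouse lies in $N(\tilde Q)$ with probability $s/q$.*

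A disaster along a line can draw on $q$ warehouses, while one in a box can draw on only $rs$. The moments do not tell them apart.

### 4.2. Hardness results

We add control areas of negligible demand, whose moments permit large box disasters only if a given formula is satisfiable. A further control area caps their size. The cap makes the shortage fall sharply once stock passes a threshold, so a planner cannot hedge by choosing an intermediate amount.

Call an instance *plain* if it satisfies Assumptions 1 and 2, has $\boldsymbol f=\boldsymbol 0$ and $\eta=1$, and has no unreachable area.

**Proposition 2** (*Reduction*). *Let $B\in[1,q]$ be rational. From a CNF formula $\varphi$ one can build a plain instance with $m=rq$ and $n=O(q^{2r}+|\varphi|)$, in time polynomial in $n$ and the encoding length of $B$, such that:*

1. *$\mathrm{OPT}\le5rB\sqrt h$.*
2. *If $\varphi$ is unsatisfiable, then $\mathrm{OPT}\le4r\sqrt h$.*
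3. *If $\varphi$ is satisfiable, every plan with holding cost at most $B\sqrt h/(2s)$ costs at least $q\sqrt h/(2B)$.*

**Theorem 2** (*Hardness*). *Suppose P ≠ NP. There is a constant $c>0$ such that, for every sufficiently large fixed $m$, no polynomial-time algorithm on plain instances always returns*

*(a) a plan of cost at most $c\,m^{1/3}(\log m)^{-4/3}\,\mathrm{OPT}$, or*

*(b) a number between $\mathrm{OPT}$ and $c\,m^{1/2}(\log m)^{-3/2}\,\mathrm{OPT}$.*

*For each $\epsilon\in(0,1/3)$, the same holds with factors $m^{1/3-\epsilon}$ and $m^{1/2-\epsilon}$ when $m$ is part of the input and $n\le m^{O(1/\epsilon)}$.*

The difficulty does not lie in testing whether the moments are feasible. The instances come with an explicit completely positive factorization, and they meet the interior condition under which the copositive reformulation of Zhang and Chen (2023) is exact. They do have small $h$ and large coefficients of variation. Small $h$ is unavoidable, because the empty plan costs $M\le\mathrm{OPT}/h$.

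### 4.3. Consequences for conic approximations

**Corollary 1** (*Overstocking*). *Suppose P ≠ NP and let $\epsilon>0$. Consider a polynomial-time algorithm whose plan costs at most $2V^S$ on every plain instance. For arbitrarily large $m$, there is a plain instance on which its holding cost alone exceeds $m^{1/2-\epsilon}\,\mathrm{OPT}$.*

*This applies to any polynomial-time procedure that returns a feasible solution, within a factor two of optimal, of the semidefinite approximation of Zhang and Chen (2023).*

Replacing that approximation by a tighter efficiently solvable upper bound does not help, since the corollary then still applies. Conversely, unless P = NP, Algorithm 1 must exceed $2V^S$ on some instances in order to achieve its better worst-case ratio.

## 5. Extensions

### 5.1. Dropping an assumption

**Proposition 3** (*No guarantee without the assumptions*). *Suppose that either one of Assumptions 1 and 2 is dropped and the other is kept. Then it is NP-hard to find a plan of cost at most $2^n\,\mathrm{OPT}$, even when $m=1$, $f_1=0$ and $\mathcal F$ is known to be nonempty.*

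With one warehouse only total demand matters, and its mean and variance are known. The problem is nevertheless not Scarf's, because the individual demands must also be nonnegative.

### 5.2. Transportation costs

Zhang and Chen (2023) name transportation costs as a direction for future work. Suppose that shipping one unit from $i$ to $j$ costs $c_{ij}\ge0$, and that the second stage minimizes shipping plus penalty costs. No triangle inequality is assumed.

**Proposition 4** (*Transportation costs*). *Under Assumptions 1 and 2, this model has a polynomial-time approximation with ratio $O\big((\eta\rho+\log n)\log(2/h)\big)$.*

## 6. Conclusion

For completely positive covariance, areas worth stocking and comparable holding costs, the approximation exponent of robust prepositioning in the number of warehouses is $1/3$, unless P = NP. The exponent for estimating its cost is $1/2$. The best planning exponent is attained using only the means and each area's covariance with total demand.

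These are worst-case statements. Our constants are too large to rank methods on a dozen sites, and the hard instances rely on precisely specified moments. The best exponent for widely differing holding costs remains open, as does the case of bounded coefficients of variation.

## Appendix A. Proofs for Section 3

We repeatedly use the inequality

$$(x-t)^+\le x^2/(4t)\qquad(x\in\mathbb R,\ t>0).\tag{6}$$

It shows that a stock exceeding the mean of a demand by $t$ leaves expected shortage at most its variance divided by $4t$.

**Proof of Lemma 1.** Both $\tilde{\boldsymbol v}$ and $\tilde\zeta\bar{\boldsymbol v}$ have mean $\bar{\boldsymbol v}$. They are independent, with covariances $\sum_k\lambda_k\boldsymbol v_k\boldsymbol v_k^\top-\bar{\boldsymbol v}\bar{\boldsymbol v}^\top$ and $\bar{\boldsymbol v}\bar{\boldsymbol v}^\top$. ∎

**Proof of Lemma 2.** Consider a plan with total stock $Y$. Then $g(\boldsymbol y,\boldsymbol d)\ge(d([n])-Y)^+$. By Jensen's inequality, its cost under any $\mathbb P\in\mathcal F$ is at least $hY+(M-Y)^+\ge hM$. If $\sigma=0$, then $\boldsymbol C=\boldsymbol 0$ and we are done.

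Otherwise put $b=2\sigma/\sqrt h$. Write $\boldsymbol C=\sum_k\lambda_k\boldsymbol v_k\boldsymbol v_k^\top$ with $\boldsymbol v_k\ge\boldsymbol 0$, scaled so that $\boldsymbol 1^\top\boldsymbol v_k=b$. Then $\sum_k\lambda_k=\sigma^2/b^2=h/4$ and $\bar{\boldsymbol v}=\boldsymbol C\boldsymbol 1/b$. By Cauchy–Schwarz and Assumption 2,

$$2\bar v_j=\sqrt h\,(\boldsymbol C\boldsymbol 1)_j/\sigma\le\sqrt{hC_{jj}}\le\mu_j .$$

So $\tilde{\boldsymbol d}=\boldsymbol\mu+\tilde{\boldsymbol v}-\tilde\zeta\bar{\boldsymbol v}\ge\tilde{\boldsymbol v}\ge\boldsymbol 0$, and its law is in $\mathcal F$ by Lemma 1. Total demand is at least $b$ with probability at least $h/4$. The cost is therefore at least $hY+\frac h4(b-Y)^+\ge hb/4=\sigma\sqrt h/2$. ∎

**Proof of Proposition 1.** Serve $A_i$ from $i$. Since $\boldsymbol C\ge\boldsymbol 0$, the variances of the $\tilde d(A_i)$ sum to at most $\sigma^2$. By (6), the expected shortage is at most $\mu(A_0)+\sigma\sqrt{hm}/2$. The holding cost is at most $\eta(hM+\sigma\sqrt{hm}/2)$. Adding $f(J)$ gives at most $V^S$. The upper bound on $V^S$ follows from (3) and Lemma 2. ∎

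**Proof of Theorem 1.** Each warehouse is selected at most once in the pooled layer, so the running time is polynomial.

*Step 1: first-stage cost.* The setup costs of the three layers are at most $f(J)$, $m\theta=\rho\Lambda$ and $\rho\sum_iw(S_i)\le\rho\Lambda$. Their total stock, multiplied by $h$, is at most

$$(hM+\rho\Lambda)+\rho\Lambda+(1+\rho)\Lambda\le4\rho\Lambda .$$

The first-stage cost is thus at most $f(J)+6\eta\rho\Lambda$.

*Step 2: moments of a set.* For every $A\subseteq[n]$,

$$\mu(A)\le w(A)/h,\qquad \operatorname{Var}\tilde d(A)\le w(A)\Lambda/h.\tag{7}$$

The first bound is immediate, and so is the second if $\sigma=0$. Otherwise $\boldsymbol C\ge\boldsymbol 0$ gives $\operatorname{Var}\tilde d(A)\le\sum_{j\in A}(\boldsymbol C\boldsymbol 1)_j\le w(A)/\gamma$. Moreover $\Lambda\ge\gamma\sigma^2\ge h/\gamma$.

*Step 3: prices.* Let $p_j$ be the price at which area $j$ leaves $R$, and let $p_j=\rho$ if it never does. We claim that every warehouse $k$ satisfies

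$$\sum_{j\in\Gamma(k)}p_jw_j\le(f_k+\theta)(1+\ln m).\tag{8}$$

For $0<t<\rho$, let $H_t=\{j\in\Gamma(k):p_j>t\}$. If $H_t$ is nonempty, there is a first moment, possibly at termination, when the lowest price exceeds $t$. All of $H_t$ is still in $R$ at that moment, so $w(H_t)\le(f_k+\theta)/t$. Hence

$$\sum_{j\in\Gamma(k)}p_jw_j=\int_0^\rho w(H_t)\,dt\le\frac{\rho\Lambda}{m}+\int_{\rho/m}^{\rho}\frac{f_k+\theta}{t}\,dt=\theta+(f_k+\theta)\ln m,$$

which proves (8).

*Step 4: shortage.* Let $K=\boldsymbol f^\top\boldsymbol z^*+\boldsymbol h^\top\boldsymbol y^*$, and define

$$I=\{i:z_i^*=1,\ f_i+h_iy_i^*>\theta\},\qquad T=\bigcup_{i\in I}\Gamma(i).$$

Then $\sum_{i\in I}(f_i+\theta)\le2K$. From now on $R$ denotes its final value. We bound $g$ by serving three disjoint groups of areas from separate layers.

- Areas outside $T$ use the even layer. Any warehouse that serves them in the competing plan has $f_i\le\theta$ and $y_i^*\le\theta/h$. We can copy its shipments, so their shortage is at most $g(\boldsymbol y^*,\boldsymbol d)$.

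- Areas in $T\cap S_i$ use the pooled layer at $i$. By (7), this stock exceeds their mean by at least $\rho w(S_i)/h$. Also $p_j\ge\theta/w(S_i)$ on $S_i$. By (6) and (7), their expected shortage is at most
$$\frac{w(T\cap S_i)\Lambda}{4\rho\,w(S_i)}\le\frac{m}{4\rho^2}\sum_{j\in T\cap S_i}p_jw_j .$$

- Areas in $T\cap R$ use the cover layer, where each warehouse has slack at least $\theta/h$. Their expected shortage is at most
$$\mu(A_0)+\frac{w(T\cap R)\Lambda}{4\theta}=\mu(A_0)+\frac{m}{4\rho^2}\sum_{j\in T\cap R}p_jw_j .$$

Summing (8) over $k\in I$ gives

$$\frac{m}{4\rho^2}\sum_{j\in T}p_jw_j\le\frac{m(1+\ln m)}{2\rho^2}K\le\frac\rho2K .$$

Since $\rho\ge2$, the total expected shortage is at most $\mu(A_0)+\frac\rho2V_{\mathbb P}(\boldsymbol y^*,\boldsymbol z^*)$. Adding Step 1 and using (3) proves (5).

Under Assumptions 1 and 2, (4) and Lemma 2 give $\Lambda\le4\,\mathrm{OPT}$. Choose $(\boldsymbol y^*,\boldsymbol z^*)$ optimal and take the supremum over $\mathbb P$ in (5). ∎

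## Appendix B. Proofs for Section 4

**Proof of Lemma 3.** For $x\ne x'$, the probability that both lie in $\tilde Q$ depends only on the set of coordinates where they agree. That set is the same for all pairs of distinct points of a line $\ell$. Call the common probability $\pi_\ell$. Summing over the $q(q-1)$ ordered pairs of $\ell$ gives

$$\Pr(\tilde\ell=\ell)=q(q-1)\cdot\frac{\pi_\ell}{q(q-1)}=\pi_\ell .$$

Two points determine a line, so the off-diagonal second moments agree. Both random sets have $q$ points, so in each row the off-diagonal entries sum to $q-1$ times the diagonal entry. The diagonals, which are the first moments, therefore agree too.

Every line has a coordinate that takes each value exactly once, and this gives the assignment. The last claim follows from the definition of $\tilde Q$. ∎

**Proof of Proposition 2.** Let $\varphi$ have $k\ge1$ variables and nonempty clauses, viewed as sets of literals. Let $\mathcal L$ be the set of lines in $X$.

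*Step 1: the instance.* There are four kinds of areas, with the following demands:

- a *point* $d_x$ for each $x\in X$;
- a *token* $\tau_\ell$ for each $\ell\in\mathcal L$;
- a *literal* $\alpha_l$ for each of the $2k$ literals;
- a *check* $\beta_c$ for each clause $c$, and one more for $c=\emptyset$.

The last three kinds are *control areas*, all attached to one arbitrary warehouse. The total number $n$ of areas is at least $\max\{16,m,2k\}$. Set

$$\delta=n^{-3},\qquad h=n^{-12},\qquad b=\frac{B}{q\sqrt h}\in[n^5,n^6].$$

The actual demand of a control area is $n^{-14}$ times the variable named above. Positive rescaling of coordinates preserves Assumptions 1 and 2, so we describe the moments before rescaling.

Write $\boldsymbol u_S=\boldsymbol 1_S/q$. The *base vector* $\boldsymbol\xi=(\boldsymbol d,\boldsymbol\tau,\boldsymbol\alpha)$ has mean $\delta\boldsymbol 1$ and covariance

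$$\boldsymbol C_0=\mathbb E\begin{pmatrix}2\boldsymbol u_{\tilde\ell}\boldsymbol u_{\tilde\ell}^\top&2\boldsymbol u_{\tilde\ell}\boldsymbol e_{\tilde\ell}^\top&\boldsymbol u_{\tilde\ell}\boldsymbol 1^\top\\2\boldsymbol e_{\tilde\ell}\boldsymbol u_{\tilde\ell}^\top&5\boldsymbol e_{\tilde\ell}\boldsymbol e_{\tilde\ell}^\top&2\boldsymbol e_{\tilde\ell}\boldsymbol 1^\top\\\boldsymbol 1\boldsymbol u_{\tilde\ell}^\top&2\cdot\boldsymbol 1\boldsymbol e_{\tilde\ell}^\top&\boldsymbol D\end{pmatrix}.$$

Here $\boldsymbol D$ has diagonal entries $10k$, entries $0$ for complementary literals, and entries $5$ elsewhere. The remaining moments are those induced by

$$\beta_c=\psi_c(\boldsymbol\xi)+b_c+\nu_c,\qquad\psi_c(\boldsymbol\xi)=\tau(\mathcal L)+\alpha(c)-d(X).\tag{9}$$

The offsets are $b_c=1$ for clauses and $b_\emptyset=1+b$. The $\nu_c$ have mean $0$ and variance $\delta^2$, and are uncorrelated with each other and with $\boldsymbol\xi$.

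After rescaling, the control areas have total mean at most $3nb\cdot n^{-14}\le\sqrt h$.

*Step 2: two factorizations.* Let $\boldsymbol a\in\{0,1\}^{2k}$ indicate the true literals of an assignment, and let $\boldsymbol a'=\boldsymbol 1-\boldsymbol a$. Consider two lists:

$$\text{I:}\quad(\boldsymbol u_{\tilde\ell},\boldsymbol e_{\tilde\ell},\boldsymbol a),\ \ (\boldsymbol u_{\tilde\ell},\boldsymbol e_{\tilde\ell},\boldsymbol a'),\ \ (\boldsymbol 0,\boldsymbol e_{\tilde\ell},\boldsymbol a),\ \ (\boldsymbol 0,\boldsymbol e_{\tilde\ell},\boldsymbol a'),\ \ (\boldsymbol 0,\boldsymbol e_{\tilde\ell},\boldsymbol 0);$$

$$\text{II:}\quad(\boldsymbol u_{\tilde Q},\boldsymbol 0,\boldsymbol a),\ \ (\boldsymbol u_{\tilde\ell},2\boldsymbol e_{\tilde\ell},\boldsymbol a'),\ \ (\boldsymbol 0,\boldsymbol e_{\tilde\ell},2\boldsymbol a).$$

Each random vector stands for its possible values $\boldsymbol v$, weighted by their probabilities $\lambda$. By Lemma 3, for either list $\sum\lambda\boldsymbol v\boldsymbol v^\top$ agrees with $\boldsymbol C_0$ outside the literal block.

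In that block the sums are $2\boldsymbol a\boldsymbol a^\top+2\boldsymbol a'\boldsymbol a'^\top$ and $5\boldsymbol a\boldsymbol a^\top+\boldsymbol a'\boldsymbol a'^\top$. Subtracting either from $\boldsymbol D$ leaves a nonnegative matrix with diagonal at least $10k-5$ and off-diagonal row sums at most $10k-10$. We can therefore complete each list to a factorization of $\boldsymbol C_0$ by adding weighted vectors $(\boldsymbol 0,\boldsymbol 0,\boldsymbol e_l+\boldsymbol e_{l'})$ and $(\boldsymbol 0,\boldsymbol 0,\boldsymbol e_l)$.

Each completed list has total weight at most $5+20k^2$. Each coordinate of $\sum\lambda\boldsymbol v$ is at most $10k\le5n$; for literals this follows from $v_l\le v_l^2$.

Using a vector *at amplitude* $t$ means replacing $(\boldsymbol v,\lambda)$ by $(t\boldsymbol v,\lambda/t^2)$. This leaves $\boldsymbol C_0$ unchanged. If all amplitudes are at least $10n/\delta$, then the weights sum to at most $1$ and

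$$2\bar{\boldsymbol v}\le\delta\boldsymbol 1.\tag{10}$$

*Step 3: the assumptions hold.* Every $\psi_c$ is nonnegative on every vector of list I. Append these values to the vectors, and add $\delta\boldsymbol e_c$ for each check. This is a completely positive factorization of $\boldsymbol C$. Every area has mean at least $\delta$ and standard deviation at most $n^2$, so Assumption 2 holds.

The factor vectors also span $\mathbb R^n$. Indeed, $\mathbb E[\boldsymbol 1_{\tilde Q}\boldsymbol 1_{\tilde Q}^\top]$ is a Kronecker power of a positive definite matrix, so the $\boldsymbol u_\ell$ span $\mathbb R^X$. List I also contains every token and literal unit vector. The moment matrix thus has a full-rank nonnegative factorization with the positive column $(1,\boldsymbol\mu)$. Such matrices are interior to the completely positive cone (Dickinson, 2010), as claimed in Section 4.2.

*Step 4: claims 1 and 2.* Fix any $\mathbb P\in\mathcal F$, and omit tildes. Define $\nu_c$ by (9). The prescribed moments give $\mathbb E\nu_c^2=\delta^2$. Let

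$$Z=\sum_\ell\tau_\ell\,d(X\setminus\ell),\qquad\Delta=\sqrt Z+\sum_{\{l,\bar l\}}\sqrt{\alpha_l\alpha_{\bar l}}+\sum_c|\nu_c|,$$

where the middle sum runs over complementary pairs. The zero entries of $\boldsymbol C_0$ give $\mathbb E[\tau_\ell d_x]=\delta^2$ for $x\notin\ell$, and $\mathbb E[\alpha_l\alpha_{\bar l}]=\delta^2$. In particular $\mathbb EZ\le|\mathcal L||X|\delta^2$. Minkowski's inequality yields $\mathbb E\Delta^2\le n^2\delta^2$.

Let $o=\min_\ell d(X\setminus\ell)$ be the demand off the best line. Since $o\,\tau(\mathcal L)\le Z$, we have $\min\{o,\tau(\mathcal L)\}\le\sqrt Z$. Since $\beta_c\ge0$,

$$o\le d(X)\le\tau(\mathcal L)+\alpha(c)+b_c+|\nu_c|.\tag{11}$$

Together these give $o\le\sqrt Z+\alpha(c)+b_c+|\nu_c|$ for every check $c$. Taking $c=\emptyset$ shows $o\le1+b+\Delta$.

Suppose $\varphi$ is unsatisfiable. In each complementary pair, declare true a literal with the larger $\alpha$. Some clause $c$ is then false, and each $l\in c$ has $\alpha_l\le\sqrt{\alpha_l\alpha_{\bar l}}$. Hence $o\le1+\Delta$.

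So $o\le b'+\Delta$, where we may take $b'=1+b$ always and $b'=1$ if $\varphi$ is unsatisfiable. Put $t=1/(q\sqrt h)$ and stock $b'+2t$ at every warehouse. Use $t$ at each for the points of the best line, assigned to distinct warehouses. Use the rest for the other points, and leave the control areas unserved. The shortage at the points is at most

$$\sum_x(d_x-t)^++(o-b'-t)^+\le\frac{\sum_xd_x^2+\Delta^2}{4t}.$$

The numerator has expectation at most $2/q+n\delta^2+n^2\delta^2\le4/q$. The plan therefore costs at most

$$hm(b'+2t)+\frac1{qt}+\sqrt h=hmb'+(2r+2)\sqrt h .$$

Now $hm\le\sqrt h$, $hmb=rB\sqrt h$ and $2r+3\le4r$. Claims 1 and 2 follow.

*Step 5: claim 3.* Let $\boldsymbol a$ satisfy $\varphi$. Apply Lemma 1 to list II at amplitude $b\ge10n/\delta$, and put $\tilde{\boldsymbol\xi}=\delta\boldsymbol 1-\tilde\zeta\bar{\boldsymbol v}+\tilde{\boldsymbol v}$. Define the checks by (9), with independent uniform $\nu_c\in\{-\delta,\delta\}$. All moments are as prescribed.

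By (10), the entries of $\delta\boldsymbol 1-\tilde\zeta\bar{\boldsymbol v}$ lie in $[0,\delta]$. So $\tilde{\boldsymbol\xi}\ge\tilde{\boldsymbol v}\ge\boldsymbol 0$ and $\beta_c\ge\psi_c(\tilde{\boldsymbol v})+b_c-n\delta$. Only a box shock could make $\psi_c(\tilde{\boldsymbol v})$ negative. For such a shock it equals $b(a(c)-1)$. This is nonnegative for clauses, because $\boldsymbol a$ satisfies them, and it is $-b$ for $c=\emptyset$. All checks are thus nonnegative, and the law is in $\mathcal F$.

A box shock has probability $b^{-2}$ and puts demand at least $b$ on $\tilde Q$. Take $S=\tilde Q$ in (1). By Lemma 3, a plan with total stock $Y$ has expected shortage at least $b^{-2}(b-sY/q)$. If $hY\le B\sqrt h/(2s)$, then $sY/q\le b/2$. The expected shortage is then at least $1/(2b)=q\sqrt h/(2B)$. ∎

**Proof of Theorem 2.** Let $r$ be a multiple of $6$, and measure costs in units of $\sqrt h$.

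For (a), take $B=q^{1/3}$ and suppose an algorithm has ratio at most $B/(8rs)$. If $\varphi$ is unsatisfiable, its holding cost is at most $B/(2s)$ by claim 2. If $\varphi$ is satisfiable, claim 1 bounds its total cost by

$$\frac{5B^2}{8s}<\frac{B^2}{2}=\frac q{2B}.$$

By claim 3, its holding cost then exceeds $B/(2s)$. The holding cost of the returned plan therefore decides satisfiability.

For (b), take $B=\sqrt q$. Then $\mathrm{OPT}\le4r$ if $\varphi$ is unsatisfiable, and $\mathrm{OPT}\ge\sqrt q/(2s)$ otherwise. Any estimate within a factor smaller than $\sqrt q/(8rs)$ decides satisfiability.

For fixed large $m$, take $s=2$ and the largest multiple $r$ of $6$ with $r2^r\le m$. Pad to $m$ warehouses with ones that serve only a control area. This affects none of the three claims. Since $r=\Theta(\log m)$ and $q=\Theta(m/\log m)$, the stated factors follow.

For the last statement, fix the least multiple $r$ of $6$ above $2/\epsilon$, and let $s$ be the least power of two above $|\varphi|$. Then $n\le m^{O(r)}$ and the reduction is polynomial. Also $8rs=O(m^{1/r})$, so both factors exceed the stated ones for large formulas. ∎

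**Proof of Corollary 1.** Take $s=2$, a large multiple $r$ of $6$, and $B=\sqrt q/(12r)$. In the instances of Proposition 2, $\operatorname{Var}\tilde d(X)=2$, so $\sigma\le2$ after rescaling. Also $\Phi=0$ and $M\le1$. Hence

$$2V^S\le6\sqrt{hm}<q\sqrt h/(2B).$$

By claim 3, the algorithm's holding cost exceeds $B\sqrt h/4$ for every satisfiable formula. Unless P = NP, it must do so for some unsatisfiable formula too. There its ratio to OPT exceeds $\sqrt q/(192r^2)$, which is at least $m^{1/2-\epsilon}$ for large $r$.

It remains to treat the semidefinite approximation. Its objective bounds the true cost from above, so it suffices to show that its optimal value on a plain instance is at most $V^S$. This is clear by a limiting argument from the computation below if $\sigma=0$, so let $\sigma>0$.

For fixed $\boldsymbol y$, its shortage term is the conic dual of a maximization over positive semidefinite, entrywise nonnegative matrices. These are indexed by the constant $1$, the demands, the binary min-cut variables $u_i,v_j$ and their slacks. The feasible set is nonempty and bounded, so there is no duality gap.

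Represent a feasible matrix by Gram vectors $\hat o,\hat d_j,\hat u_i,\hat v_j$, where $\hat o$ corresponds to the constant. The constraints give $\langle\hat o,\hat u_i\rangle=\|\hat u_i\|^2$. For $j\in\Gamma(i)$, they force $\hat u_i-\hat v_j$ to equal the Gram vector of a slack, so $\langle\hat d_j,\hat u_i-\hat v_j\rangle\ge0$.

Set $A_i=\emptyset$ for $i\notin J$, and take $y_i=\mu(A_i)+t$ with $t=\sigma/(2\sqrt{hm})$. The objective satisfies

$$\sum_j\langle\hat d_j,\hat v_j\rangle-\sum_iy_i\langle\hat o,\hat u_i\rangle\le\sum_i\Big(\big\langle\hat d(A_i)-\mu(A_i)\hat o,\ \hat u_i\big\rangle-t\|\hat u_i\|^2\Big)\le\sum_i\frac{\operatorname{Var}\tilde d(A_i)}{4t}\le\frac{\sigma^2}{4t}.$$

Adding the holding cost $hM+hmt$ gives $V^S$. ∎

## Appendix C. Proofs for Section 5

**Proof of Proposition 3.** Use the construction of Proposition 2 with one warehouse, one point and one token. Set $\boldsymbol u_{\tilde\ell}=\boldsymbol u_{\tilde Q}=\boldsymbol e_{\tilde\ell}=1$ and omit the check $c=\emptyset$. Pad $\varphi$ so that $n\ge16$. Put

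$$\delta=16^{-n},\qquad\sqrt h=\delta^3,\qquad b_0=10n/\delta,\qquad t_0=2b_0+1,\qquad y_0=4^{-n}/\sqrt h\ge b_0 .$$

Scale the control areas so that their total mean is at most $h$. We use two variants.

- *Without Assumption 1.* Add a control area, counted in $n$, whose moments are those of $t_0-\tau$. This forces $\tau\le t_0$ almost surely. Assumption 2 holds as before. Use the vectors of the lists at amplitude $b_0$.
- *Without Assumption 2.* Lower the mean of the token to $h$, and adjust the checks through (9). The covariance is unchanged, so Assumption 1 holds. Use the vectors at amplitude $10n/h$.

In each variant, Lemma 1 and list I give a member of $\mathcal F$, by the argument of Step 5. Every member of $\mathcal F$ has $\mathbb E(\tau-t_0)^+\le h$. The point has variance $2$, so stocking $\delta+1/\sqrt h$ shows $\mathrm{OPT}\le2\sqrt h$.

If $\varphi$ is unsatisfiable, (11) applied to a false clause gives $d\le\tau+1+\Delta$, with $\mathbb E\Delta^2\le n^2\delta^2$. By (6), stocking $t_0+1+n\delta/(2\sqrt h)$ costs at most

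$$h(t_0+3)+n\delta\sqrt h\le2n\delta\sqrt h .$$

A $2^n$-approximate plan therefore has $y\le y_0$.

If $\varphi$ is satisfiable, use list II with the amplitude of its first vector changed to $2y_0$. That vector carries no token, so Step 5 again gives a member of $\mathcal F$. Every $y\le y_0$ has expected shortage at least

$$\frac1{4y_0}=4^{n-1}\sqrt h>2^n\,\mathrm{OPT}.$$

A $2^n$-approximate plan therefore has $y>y_0$. Comparing $y$ with $y_0$ decides satisfiability. ∎

**Proof of Proposition 4.** Let $\mathrm{OPT}_c\ge\mathrm{OPT}$ be the optimum with transportation costs. Choose levels $h=\pi_0<\dots<\pi_K=1$ with $\pi_{k+1}\le2\pi_k$ and $K=\lceil\log_2(1/h)\rceil$. Let $g^k$ be the unmet demand when only roads with $c_{ij}\le\pi_k$ are used.

The true second-stage cost is at least $\pi_kg^k$, because each unit not delivered on those roads costs at least $\pi_k$.

Run Algorithm 1 on the level-$k$ network with costs $\boldsymbol f/\pi_k$ and $\boldsymbol h/\pi_k$, obtaining $(\boldsymbol y^k,\boldsymbol z^k)$. Its parameter $\Lambda_k$ satisfies $\pi_k\Lambda_k\le hM+\frac32\sigma\sqrt{h\pi_k}\le4\,\mathrm{OPT}$. Multiply (5) by $\pi_k$ and compare with a plan attaining $\mathrm{OPT}_c$. For every $\mathbb P\in\mathcal F$,

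$$W_k:=\boldsymbol f^\top\boldsymbol z^k+\boldsymbol h^\top\boldsymbol y^k+\pi_k\mathbb E_{\mathbb P}[g^k(\boldsymbol y^k,\tilde{\boldsymbol d})]\le(25\eta\rho+1+\ln n)\,\mathrm{OPT}_c .$$

Stock $\sum_k\boldsymbol y^k$ and serve the remaining demand level by level. Shipping at level $0$ costs at most $hM$ in expectation. Since $g^k$ is monotone in demand, at most $g^k(\boldsymbol y^k,\boldsymbol d)$ units remain after level $k$. Each costs at most $2\pi_k$ at the next level, or $\pi_K=1$ after the last. The total is at most $hM+2\sum_kW_k$, which gives the stated ratio. ∎
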